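# Logical Prior Probability: Bounded Revision and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demski proved that his prior over first-order theories can be approximated in the limit. This paper shows that, when theories are built from independent draws, the probability of a sentence can be approximated with total revision at most $2e^{1/g-1}-1$, where $g$ is the chance of drawing the sentence or its negation. No smaller bound in terms of $g$ is possible. Let $\omega_t$ be the tail of Chaitin's $\Omega$. For Demski's grammar over pure logic, his Monte Carlo method, with its tally corrected, almost surely has error $O(\omega_t^a)$ for every $a<1/D$. Here $D$ is the effective packing dimension of the probability that one random sentence is contradictory. For consistent sentences without infinite models, no algorithm attains an exponent above $1/D$.

## 1 Introduction & Motivation

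Demski [2] builds a random theory by drawing sentences and keeping those which are consistent with the ones already kept. The resulting prior is uncomputable, but his Theorem 2 states that a Monte Carlo procedure converges to it. The theorem does not say how far the estimates wander, how quickly they settle, or whether another algorithm could do better.

Later work strengthened the result in other directions. Garrabrant, Fallenstein, Demski and Soares [5] draw programs which list sentences, and obtain a prior $P^*$ with an *inductively coherent* approximation. Logical induction [4] learns many more patterns, but its limit is determined by a market construction rather than specified in advance. Its authors show that no computable modulus of convergence is available [4, §5.5]. Mercier, Lopez-Wild and Spiegel [9] study the boundary between computable and limit-computable priors. To my knowledge, no error rate or bound on total revision has been given for Demski's prior or for $P^*$.

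An error can be measured even when it has no computable bound. The scale used here is $\omega_t$, the probability that a random program halts but takes more than $t$ steps. The results concern independent draws from a machine which can produce every sentence, over a consistent, computably enumerable base theory. This covers Demski's grammar and $P^*$.

- **Bounded revision (Theorems 1 and 2).** There are computable estimates whose total movement is at most $2e^{1/g-1}-1$, in whatever order theorems are discovered. As a function of $g$, this is exactly optimal. For $P^*$ the same estimates are inductively coherent, which strengthens the existence theorem of [5].
- **The leading error term (Theorem 3).** The Monte Carlo procedure, with one correction to its tally, almost surely has error $(c+o(1))\omega_t$. The constant does not depend on the proof search, and no algorithm improves on it.
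- **The exponent for a grammar (Theorem 4).** For Demski's grammar with no base axioms, every exponent below $1/D$ is attained on every sentence. No exponent above $1/D$ is attainable on any consistent sentence without infinite models. If sentence lengths have an exponential tail, then $1<1/D<\infty$.
- **Sentences versus programs (Theorem 5).** When single sentences are drawn, $c$ is always zero. When programs are drawn, a suitable universal machine makes $c$ positive on any prescribed independent sentence.

The difficulty is that finding one contradiction can change every later decision in a sample. A sample of $n$ draws can pass through $2^n$ states, and the geometric tail of the sample length need not offset this. However, the draws arrive in random order. This reduces the expected number of states to at most $e^{2\sqrt n}$. The recurrence behind that bound is known from the Random-Facet simplex algorithm [6, 7, 8]. The passage from bounded revision to rates uses a theorem of Barmpalias and Lewis-Pye [1], in the form given by Miller [10].

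## 2 Selected Background and Notation

### 2.1 First-Order Logic

The language is that of [2]: first-order logic with equality and infinitely many predicate and function symbols. Free variables are read as constants. The length $|A|$ counts characters, including digits in subscripts.

Fix a consistent, computably enumerable *base theory* $T$. In [2] it is empty. Let $\Theta_t$ consist of the first $t$ sentences in a computable enumeration of the theorems of $T$.

A set $F$ of sentences is *refuted at stage $t$* if $F\cup\Theta_t$ is propositionally inconsistent, with atomic and quantified sentences treated as letters. This is decidable for finite $F$, and it remains true when $F$ or $t$ grows. By compactness, $F$ is inconsistent with $T$ exactly when it is refuted at some stage.

### 2.2 Algorithmic Information Theory

Fix a universal prefix-free machine $U$, with complexity function $K$ and halting probability $\Omega$. Let $\Omega_t$ be the probability of halting within $t$ steps, and put $\omega_t=\Omega-\Omega_t>0$.

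A sequence of reals is *computable* if its terms can be computed uniformly to any precision. Its *variation* is $\sum_t|\alpha_{t+1}-\alpha_t|$.

**Limit theorem** ([1, Theorems 1.6 and 1.7]; in this form, [10]). *If a computable sequence of rationals $\alpha_t$ has finite variation and limit $\alpha$, then*
$$\partial\alpha=\lim_t\frac{\alpha-\alpha_t}{\omega_t}$$
*exists, is finite, and depends only on $\alpha$. It is nonzero exactly when $\alpha$ is Martin-Löf random.*

In particular $2^{-t}=o(\omega_t)$, so rounding extends the theorem to computable sequences of reals. Thus every bounded, nondecreasing computable sequence is within $O(\omega_t)$ of its limit. It also follows from the definition that $\partial$ is additive and obeys the product rule.

The next two lemmas use standard arguments. The second is close to Tadaki's work on partial randomness [11].

**Lemma 1.**

(a) *If $r$ is computable, nondecreasing and unbounded, then $\omega_{r(t)}/\omega_t\to1$.*

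(b) *A computable nonincreasing sequence $\delta_t\to0$ is $o(\omega_t^a)$ for every $a>0$.*

(c) *Fix reals $\alpha$ and $b_t$. If a randomized algorithm has positive probability of outputting rationals $x_t$ with $|x_t-\alpha|\le b_t$ for all large $t$, then some deterministic algorithm outputs such a sequence.*

*Proof.* For (a), apply the limit theorem to $\Omega_{r(t)}$. For (b), apply it to $\delta_t^{1/k}$ with an integer $k\ge a$.

For (c), fix a threshold for "large" at which the success probability is positive. By the Lebesgue density theorem, fixing a suitable finite prefix of the random tape raises this probability above $3/4$. For each $t$ past the threshold, simulate the algorithm until tapes of total conditional probability above $3/4$ have produced $x_t$. Output the weighted median. The incorrect answers have weight below $1/4$, so the median is within $b_t$ of $\alpha$. □

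Write $\alpha{\restriction}n$ for the largest multiple of $2^{-n}$ strictly below $\alpha$. The *effective packing dimension* of $\alpha$ is
$$\operatorname{Dim}\alpha=\limsup_n K(\alpha{\restriction}n)/n\in[0,1].$$
Exponents $a$ will always be positive, and $1/0=\infty$.

**Lemma 2.**

(a) *If a computable sequence is within $O(\omega_t^a)$ of $\alpha$, then $\operatorname{Dim}\alpha\le1/a$.*

(b) *If $\alpha_t$ is computable and nondecreasing with limit $\alpha$, and $a<1/\operatorname{Dim}\alpha$, then $\alpha-\alpha_t=O(\omega_t^a)$.*

*Proof.* (a) Put $m=\lceil n/a\rceil$. Given $\Omega{\restriction}m$, we can find $t$ with $\omega_t\le2^{-m}$. This locates $\alpha$ within $O(2^{-n})$, so $K(\alpha{\restriction}n)\le n/a+O(\log n)$.

(b) By rounding down and taking running maxima, we may assume the $\alpha_t$ are rational. Let $\beta_t$ be the probability that $U$ halts within $t$ steps with a rational output at most $\alpha_t$. Its limit $\beta$ satisfies $\beta-\beta_t=O(\omega_t)$.

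If $\alpha_t<\alpha$, take the least $n$ with $2^{-n}<\alpha-\alpha_t$. Then $\alpha_t<\alpha{\restriction}n<\alpha$, so a shortest program for $\alpha{\restriction}n$ is counted in $\beta$ but not in $\beta_t$. For large $t$ its length is at most $n/a$. Hence $2^{-n/a}=O(\omega_t)$, and $\alpha-\alpha_t\le2^{1-n}=O(\omega_t^a)$. □

## 3 Approximating Logical Probabilities

### 3.1 Requirements

I will ask for computable estimates $P_t(A)$ which converge to the prior and have finite variation for each $A$. Each $P_t$ should also be a probability distribution over propositional truth assignments satisfying $\Theta_t$.

For priors built from programs, I will also require the condition of [5]. Call a sequence of sentences *quick* if a machine prints it in order, reaching the $t$-th sentence in time polynomial in $t$. Estimates are *inductively coherent* if the following hold for all quick sequences.

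- (I1) $P_t(\bot)\to0$.
- (I2) If $T$ proves $A_t\to A_{t+1}$ for every $t$, then $P_t(A_t)$ converges.
- (I3) If for every $t$, $T$ proves that exactly one of $A_t,B_t,C_t$ holds, then $P_t(A_t)+P_t(B_t)+P_t(C_t)\to1$.

### 3.2 Definition As a Generative Process

A *generator* is a probabilistic machine. With probability one, it eventually either *names* one sentence and halts, or announces that it will *list* sentences and goes on running. The set $H$ of sentences produced is a *hypothesis*. Let $H^t$ consist of the named sentence, or of those listed within $2^t$ steps. Write $\mathcal G(A)$ for the probability of naming $A$. I assume throughout that $\mathcal G(A)>0$ for every $A$.

A *sentence generator* always names a sentence. A generator is *universal* if, for every machine which lists sentences, it has positive probability of simulating that machine with polynomial slowdown.

Draw $H_1,H_2,\dots$ independently. Accept each one which is consistent with $T$ and the hypotheses already accepted, and let $W$ be the union of those accepted. Almost surely every sentence is eventually named, so $W$ is a maximal consistent extension of $T$. The prior is
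$$P(A)=\Pr[A\in W].$$
Sentence generators give the prior of [2]. A universal generator gives the prior $P^*$ of [5], where we regard the machine as naming a sentence whenever it runs one fixed sentence-sampling program.

The *stage-$t$ run* uses the same draws, but replaces $H_i$ by $H_i^t$ and rejects only when the union is refuted at stage $t$. Its result $W_t$ is almost surely a maximal propositionally consistent set containing $\Theta_t$. Put
$$P_t(A)=\Pr[A\in W_t].$$
Finitely many draws have only finitely many subsets, and each inconsistent subset is eventually refuted. So on any finite initial segment of the draws, the stage-$t$ run agrees with the true run for all large $t$.

Now fix $A$, and put $g=\mathcal G(A)+\mathcal G(\neg A)$. A *round* consists of $H_1,\dots,H_N$, where $H_N$ is the first draw naming $A$ or $\neg A$. Thus $\Pr[N=n+1]=g(1-g)^n$. The *verdict* is yes if the last draw is an accepted $A$ or a rejected $\neg A$.

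The true verdict is yes exactly when $A\in W$, and the stage-$t$ verdict is yes exactly when $A\in W_t$. The latter is the output of an almost surely halting computation. Hence $P_t(A)$ is computable, uniformly in $t$ and $A$.

Let $\Gamma_t\subseteq\{1,\dots,N\}$ be the set of indices accepted at stage $t$, and define
$$V_t=\sum_{u<t}\Pr[\Gamma_u\ne\Gamma_{u+1}],\qquad V=\lim_tV_t .$$
The sequence $V_t$ is computable, and for $r\le s$,
$$|P_s(A)-P_r(A)|\le\Pr[\Gamma_r\ne\Gamma_s]\le V_s-V_r. \tag{1}$$

### 3.3 Approximability

We first bound the number of states through which a sample passes. Put
$$f(n)=\sum_{k=0}^n\binom nk\frac1{k!}\le e^{2\sqrt n}.$$
The identity $\frac1n\sum_{j<n}\binom jk=\frac1{k+1}\binom{n-1}k$ and Pascal's rule give
$$f(0)=1,\qquad f(n)=f(n-1)+\frac1n\sum_{j<n}f(j). \tag{2}$$
This is the Random-Facet recurrence [6]. Also, $\sum_ng(1-g)^n\binom nk=(1/g-1)^k$, so
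$$\sum_ng(1-g)^nf(n)=e^{1/g-1}. \tag{3}$$

A *complex* on a finite set is a family of subsets which contains $\emptyset$ and is closed under taking subsets. Given an ordering of the elements, its *greedy set* is formed by adding each element in turn whenever the result belongs to the complex.

**Lemma 3.** *Let $\Delta_0\supseteq\Delta_1\supseteq\cdots$ be a finite or infinite sequence of complexes on $n$ elements. For any fixed ordering, the greedy set never returns to a value it has left. For a uniformly random ordering, the expected number of values is at most $f(n)$.*

*Proof.* Consider the first element on which two successive greedy runs disagree. Both runs test the same set, so the earlier run accepts and the later run rejects. Every change is therefore a lexicographic decrease, which proves the first claim.

For the second, use induction on $n$, the case $n=0$ being immediate. Let $\tau_i$ be the number of stages, possibly infinite, at which $\{i\}\in\Delta_t$. Label the elements so that $\tau_1\ge\dots\ge\tau_n$. Condition on $i$ coming first in the ordering.

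At stages $t<\tau_i$, the element $i$ is accepted. The rest of the run is greedy for the decreasing complexes $\{F: i\notin F,\ F\cup\{i\}\in\Delta_t\}$. These stages give at most $f(n-1)$ values in expectation.

At stages $t\ge\tau_i$, none of $i,\dots,n$ can be accepted. The elements $1,\dots,i-1$ are in uniformly random order, so these stages give at most $f(i-1)$ values in expectation. Averaging over $i$ and applying (2) completes the induction. □

**Theorem 1.** *Fix any generator and base theory.*

(a) *For every $A$, $P_t(A)\to P(A)$ and*
$$\sum_t|P_{t+1}(A)-P_t(A)|\le V\le2e^{1/g-1}-1 .$$

(b) *There is a constant $C$ such that $|P(A)-P_t(A)|\le Cg^{-1}e^{1/g}\omega_t$ for all $A$ and $t$.*

(c) *If the generator is universal, the estimates $P_t$ are inductively coherent.*

*Proof.* (a) The round is almost surely finite, so its verdict is eventually correct. This gives convergence.

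Condition on $N=n+1$. The first $n$ draws are then independent and identically distributed, so shuffling them does not change their law. The sets $F\subseteq\{1,\dots,n\}$ for which $\bigcup_{i\in F}H_i^t$ is not refuted at stage $t$ form a decreasing sequence of complexes. By Lemma 3, $\Gamma_t\cap\{1,\dots,n\}$ takes at most $f(n)$ values in expectation.

The set $\Gamma_t$ takes at most twice as many values, and never returns to one. Its expected number of changes is therefore at most $2f(n)-1$. Now apply (3) and (1).

(b) Write $g_A$ and $V_t(A)$ to show the dependence on $A$, and put
$$\beta_t=\sum_Ag_Ae^{-1/g_A}V_t(A).$$
By (a), each term is at most $g_A$, and the series $\sum_Ag_A$ converges effectively. So $\beta_t$ is computable, bounded and nondecreasing, and is within $C\omega_t$ of its limit. Each term obeys the same bound, and (1) gives the claim.

(c) This part follows the argument of [5]. Let $(A_t)$ be quick. I claim that almost surely, if $A_t\in W$ for all large $t$, then $A_t\in W_t$ for all large $t$.

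Indeed, almost surely, for each $k$ some draw $H_j$ simulates a machine quickly listing $A_k,A_{k+1},\dots$. If all these sentences lie in $W$, the true run accepts $H_j$. For large $t$ the stage-$t$ run also accepts it, and $A_t\in H_j^t$. This proves the claim.

For (I1) and (I3), apply the claim to $\neg\bot$ and to the theorems "exactly one of $A_t,B_t,C_t$". For (I2), either $A_t\in W$ for all large $t$, or $\neg A_t\in W$ for all $t$. So the indicator of $A_t\in W_t$ converges almost surely. In each case, bounded convergence finishes the proof. □

The variation bound uses only that the sets $\Theta_t$ increase and are propositionally consistent. An adversary may choose them. By contrast, conditioning on theorems presented in an adversarial order can make probabilities oscillate forever, a problem for which Eisenstat designed a different prior [3].

The bound cannot be lowered, even by changing the algorithm. For a fixed generator, call a deterministic procedure *correct* if it receives axioms over time and, whenever they form a finite consistent theory, its estimates converge to the prior over that theory. Our estimates give such a procedure when $\Theta_t$ enumerates consequences of the axioms received.

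**Theorem 2.** *For every rational $g\in(0,1)$ and every $\delta>0$, there are a sentence generator and a sentence $A$ with $\mathcal G(A)+\mathcal G(\neg A)=g$, such that every correct procedure has variation greater than $2e^{1/g-1}-1-\delta$ on $A$ for some finite consistent stream of axioms.*

*Proof.* Take proposition letters $A,B_1,\dots,B_m$. For now, draw $A$ with probability $g$ and each $B_i$ with probability $(1-g)/m$. Give $A$ size 1 and $B_i$ size $2^i$. Let $\chi_c$ be a Boolean sentence saying that the true letters have total size at most $c$. We present these axioms for $c=2^{m+1}-1,\dots,1,0$.

Under $\chi_c$, the process greedily packs letters into capacity $c$. It rejects $A$ exactly when the earlier draws have filled that capacity exactly. Let $u_c$ be the probability of this event. Then $u_0=1$, and $u_c=0$ for odd $c$. So the successive prior probabilities of $A$ have variation $2\sum_cu_c-1$.

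For $n$ distinct letters $B_i$ in random order, the expected number of exactly filled capacities is $f(n)$. This is clear for $n=0$. For the inductive step, suppose the first letter has size $v$, and $j$ of the others are smaller. A capacity $c\ge v$ is filled exactly when the other $n-1$ letters fill $c-v$. The filled capacities below $v$ are precisely those filled by the $j$ smaller letters, whose total size is below $v$. Since $j$ is uniform on $\{0,\dots,n-1\}$, we obtain (2).

For each fixed $n$, the probability that $n$ draws are distinct tends to one as $m\to\infty$. By (3), the variation exceeds $2e^{1/g-1}-1-\delta/2$ for large $m$.

To give every sentence positive probability, mix in a small weight $\eta$ of any sentence generator with the same value of $g$. The chance that a round uses this component tends to zero with $\eta$. So the finitely many prior probabilities change arbitrarily little.

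Finally, after presenting each axiom, wait until the given procedure is very close to the current prior probability of $A$. Correctness ensures that each wait ends. For small enough tolerances, the procedure has the claimed variation. □

I now turn to the Monte Carlo method. A *checker* `check(prefix,t)` is an algorithm which inspects a finite sequence of hypotheses and almost surely halts. It flags only sequences inconsistent with $T$. It flags each of them for some $t$, and continues to do so for larger $t$. Any sound, exhaustive proof search will serve.

```
y=1, n=1
for t=1,2,...:
    prefix=[]
    repeat:
        H=generate()
        kept = not check(prefix+[H],t)
        if kept: prefix=prefix+[H]
    until H names A or neg(A)
    if (H names A) == kept: y=y+1
    else: n=n+1
```

This is the procedure of [2] with one correction. The code printed there counts a final draw of $A$ as a success even if it has just been rejected. Here a rejected final sentence counts for the opposite answer.

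Write $\widehat P_t(A)$ for $y/(y+n)$ after $t$ rounds, and $Q_t$ for the probability that round $t$ says yes. The rounds are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$P(A)-\widehat P_t(A)=\frac1t\sum_{\sqrt t\le u\le t}\bigl(P(A)-Q_u\bigr)+O(t^{-1/3}). \tag{4}$$
By Lemma 1, $\omega_u/\omega_t\to1$ uniformly over this range of $u$, and the last term is $o(\omega_t^a)$ for every $a$.

A checker may be sensitive to the order of its input, so Lemma 3 does not apply to it directly. Instead we place it between two stages.

**Lemma 4.** *There are computable, nondecreasing, unbounded functions $r\le s$ such that*
$$|Q_t-P_{r(t)}(A)|\le\Pr[\Gamma_{r(t)}\ne\Gamma_{s(t)}]+2^{1-r(t)} .$$

*Proof.* Consider the probability that some subsequence of a round is refuted at stage $j$ but not flagged at time $t$. It is computable, and decreases to zero as $t$ grows. So we can compute $0=t_0<t_1<\cdots$ such that it is at most $2^{-j}$ for $t\ge t_j$. Let $r(t)=\max\{j:t_j\le t\}$, which is at most $t$.

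Likewise, we can compute an increasing $s(t)\ge t$ such that, with probability at least $1-2^{-t}$, every subsequence flagged at time $t$ is refuted at stage $s(t)$.

Suppose neither exceptional event occurs, and $\Gamma_{r(t)}=\Gamma_{s(t)}$. By induction along the round, the checker tests the same subsequences as these two runs. If they both reject, it rejects, by the choice of $r$. If they both accept, it accepts, by the choice of $s$. Hence the verdicts agree. □

**Theorem 3.** *For every generator, base theory, checker and sentence $A$, almost surely*
$$P(A)-\widehat P_t(A)=\bigl(\partial P(A)+o(1)\bigr)\,\omega_t .$$
*The same holds for $P_t(A)$. No algorithm has positive probability of outputting estimates $x_t$ with $\limsup_t|P(A)-x_t|/\omega_t<|\partial P(A)|$.*

*Proof.* By Theorem 1, the limit theorem applies to both $P_t(A)$ and $V_t$. This defines $\partial P(A)$ and proves the statement about $P_t(A)$.

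By Lemma 1(a), both $V-V_{r(t)}$ and $V-V_{s(t)}$ equal $(\partial V+o(1))\omega_t$. Their difference is therefore $o(\omega_t)$. So (1), Lemma 4 and Lemma 1(b) give $Q_t-P_{r(t)}(A)=o(\omega_t)$. Hence $P(A)-Q_t=(\partial P(A)+o(1))\omega_t$, and (4) gives the formula.

If better estimates existed, Lemma 1(c) would let us take them to be deterministic. For some rational $\delta>0$ and all large $t$, we would have
$$\delta\omega_t\le|x_t-P_t(A)| .$$
The right side is computable and tends to zero. Searching for a large $t$ at which it is small would compute $\Omega$ to any precision, which is impossible. □

### 3.4 The Rate for a Grammar

For Demski's original prior, the leading coefficient turns out to vanish (Theorem 5), so a finer analysis is needed. Call a sentence generator *grammatical* if, for some $q\in(0,1)$ and all $A,B$,
$$\mathcal G(A\wedge B)\ge q\,\mathcal G(A)\mathcal G(B),\qquad \mathcal G(A)\ge q^{|A|}.$$
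The grammar of [2] qualifies whenever its rule probabilities are positive and computable and it terminates almost surely. If it is subcritical as a branching process, its sentence lengths also have an exponential tail.

Let $\rho$ be the probability that one generated sentence is contradictory, and put $D=\operatorname{Dim}\rho$. This one number determines the best exponent for the whole process.

**Theorem 4.** *Let the generator be grammatical and the base theory empty. Use any checker.*

(a) *We have $0<D\le1$. If sentence lengths have an exponential tail, then $D<1$.*

(b) *For every $A$ and every $a<1/D$, both $|P(A)-P_t(A)|$ and, almost surely, $|P(A)-\widehat P_t(A)|$ are $O(\omega_t^a)$.*

(c) *If $A$ is consistent and has no infinite model, then $\operatorname{Dim}P(A)=D$. For such $A$ and any $a>1/D$, no algorithm has positive probability of approximating $P(A)$ with error $O(\omega_t^a)$.*

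*Proof.* Call a sentence or finite set *late* at stage $t$ if it is inconsistent but not yet refuted. Let $\rho_t$ be the probability that one draw is refuted at stage $t$. Then $\varepsilon_t=\rho-\rho_t$ is the probability that one draw is late. It tends to zero, and it is positive because consistency is undecidable.

(a) The usual encoding of computations gives sentences $S_p$, of length $O(|p|+1)$, which are contradictory exactly when $U$ halts on $p$. Here $p$ is written as a term in two unary function symbols.

Given $n$ and $\rho{\restriction}n$, find $t$ with $\rho_t>\rho{\restriction}n$. Every contradiction of probability at least $2^{-n}$ is then refuted. Since $\mathcal G(S_p)\ge q^{|S_p|}$, this decides halting for all $|p|\le\delta n$, for a fixed rational $\delta>0$ and all large $n$. We can therefore find a string of complexity greater than $\delta n$. Hence $K(\rho{\restriction}n)\ge\delta n-O(\log n)$, and $D>0$.

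Now suppose $\sum_S\mathcal G(S)z^{|S|}<\infty$ for some $z>1$. Choose a rational $\sigma\in(0,1)$ with $q^{\sigma-1}\le z$. Then $\mathcal G(S)^\sigma\le\mathcal G(S)z^{|S|}$, so $\sum_S\mathcal G(S)^\sigma$ converges. Let $\beta_t$ be the sum of $\mathcal G(S)^\sigma$ over those of the first $t$ sentences which are refuted at stage $t$, and let $\beta$ be its limit. We have
$$\varepsilon_t^\sigma\le\sum_{S\text{ late}}\mathcal G(S)^\sigma\le\beta-\beta_t=O(\omega_t).$$
By Lemma 2(a), $D\le\sigma<1$.

(b) Let $\ell_t$ be the probability that a round contains a late subset. If it contains none, every stage from $t$ onward agrees with the true run on that round. Thus $|P(A)-P_t(A)|\le\ell_t$, and Lemma 4 gives
$$|P(A)-Q_t|\le2\ell_{r(t)}+2^{1-r(t)}.$$
Lemma 2(b) gives $\varepsilon_t=O(\omega_t^a)$ for every $a<1/D$. In view of Lemma 1 and (4), it is enough to show that
$$\ell_t=O(\varepsilon_t^{1-\delta})\quad\text{for every }\delta\in(0,1). \tag{5}$$

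Choose $\eta\in(0,1)$ so small that $(e/(\eta q))^\eta\le e^{\delta g}$. Then choose a finite set $F$ of sentences whose complement has probability $\theta$, where $2\theta^{\eta/2}\le e^{-1}$. Put $n=\lceil g^{-1}\ln(1/\varepsilon_t)\rceil$, and take $t$ large enough that $|F|\le\eta n/2$. Continue drawing past the end of the round if necessary. If the round contains a late subset, at least one of the following events occurs.

1. *The round has more than $n$ draws.* This has probability at most $e^{-gn}\le\varepsilon_t$.

2. *The first $n$ draws contain more than $\eta n$ distinct sentences.* Then at least $\eta n/2$ draws lie outside $F$. This has probability at most $2^n\theta^{\eta n/2}\le e^{-n}\le\varepsilon_t$.

3. *Some $k\le\eta n$ of the first $n$ draws form a late set.* For fixed $k$, forming the conjunction maps late $k$-tuples injectively to late sentences. The conjunction has probability at least $q^k$ times that of the tuple. So $k$ specified draws are late with probability at most $q^{-k}\varepsilon_t$. The event therefore has probability at most
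$$\varepsilon_t\sum_{k\le\eta n}\binom nkq^{-k}\le\varepsilon_t\Bigl(\frac e{\eta q}\Bigr)^{\eta n}\le\varepsilon_te^{\delta gn}\le e^\delta\varepsilon_t^{1-\delta}.$$

Adding the three bounds proves (5).

(c) By compactness, the models of $A$ have bounded finite size. So it is decidable whether a finite set of sentences is consistent with $A$.

Consider the draws before the first draw of $A$, and perform an auxiliary run on them with base theory $\{A\}$. This run is computable. I claim that $A\in W$ exactly when each sentence it rejects is inconsistent with the previously accepted sentences even without $A$.

If that condition holds, the true and auxiliary runs agree by induction, and $A$ is then accepted. Conversely, suppose $A\in W$. Everything accepted by the true run is jointly consistent with $A$, so the two runs again agree by induction. Each auxiliary rejection is then a true rejection. This proves the claim, and shows that the event $A\in W$ is semidecidable from the draws.

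Let $\gamma$ be the probability that $A\in W$ and the first draw is consistent with $A$. This event is also semidecidable, so $\gamma$ is the limit of a computable nondecreasing sequence $\gamma_t\ge0$. Also $\gamma\ge\mathcal G(A)>0$.

A contradictory first draw leaves the process unchanged. Any other first draw is accepted, and must be consistent with $A$ if $A\in W$. Therefore $P(A)=\rho P(A)+\gamma$. The computable sequence $\alpha_t=\gamma_t/(1-\rho_t)$ is thus nondecreasing with limit $P(A)$, and
$$P(A)-\alpha_t\ge\frac{\gamma}{1-\rho}-\frac{\gamma}{1-\rho_t}\ge\gamma\varepsilon_t .$$
For $a<1/\operatorname{Dim}P(A)$, Lemma 2(b) now gives $\varepsilon_t=O(\omega_t^a)$, and Lemma 2(a) gives $D\le1/a$. Hence $D\le\operatorname{Dim}P(A)$. The reverse inequality follows from (b) and Lemma 2(a). The statement about algorithms follows from Lemmas 1(c) and 2(a). □

The sentence $\forall x\forall y\,(x=y)$ is already one of the hardest to approximate. Hard sentences also lie arbitrarily close to any given $A$. Let $E_k$ say that there are exactly $k$ elements, so that $P(E_k)\to0$. Let $E$ be a consistent one of $A\wedge E_k$ and $\neg A\wedge E_k$, and let $A'$ be the exclusive disjunction of $A$ and $E$. Then $P(A')-P(A)=\pm P(E)$. By Theorem 4(c), at least one of $A$ and $A'$ admits no exponent above $1/D$.

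### 3.5 Comparison

The prior $P^*$ was introduced to obtain inductive coherence. Drawing programs can make convergence strictly slower than it ever is for single sentences.

**Theorem 5.** *Fix any base theory $T$.*

(a) *For every sentence generator and every $A$, $\partial P(A)=0$. In particular, $P(A)$ is not Martin-Löf random.*

(b) *If $A$ is independent of $T$, there is a universal generator for which $\partial P(A)>0$. For this generator, $P(A)$ is Martin-Löf random.*

*Proof.* (a) A round is now a finite sequence of sentences. For each $j\ge1$, we can compute a finite set $X_j$ of rounds such that the remaining rounds contribute at most $2^{-j}$ to $V$.

To do this, use (3) to find $m$ with $2\sum_{n\ge m}g(1-g)^nf(n)\le2^{-j-1}$. By the proof of Theorem 1, this bounds the contribution of rounds longer than $m$. Each other round changes at most $2^m$ times. So it suffices to include enough of them in $X_j$ that those omitted have probability at most $2^{-m-j-1}$.

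Let $V_t^{(j)}$ be the contribution to $V_t$ from rounds outside $X_j$. Then $\beta_t=\sum_jV_t^{(j)}$ is computable, nondecreasing and bounded. Call its limit $\beta$.

The finitely many rounds in $X_j$ eventually stop changing. From then on, $V_t^{(j)}$ is exactly $V-V_t$ below its limit. Consequently $\partial\beta\ge k\,\partial V$ for every $k$. Since $\partial\beta$ is finite, $\partial V=0$, and (1) gives $\partial P(A)=0$.

(b) Fix a universal generator $\mathcal G_0$. For $k\ge1$, put $h=(1-2^{-k})/2$. Define a universal generator $\mathcal G_k$ as follows.

- With probability $2^{-k}$, run $\mathcal G_0$.
- With probability $h$, name $A$.
- With probability $h$, list $\neg A$, run $U$ on fresh random bits, and also list $A$ if it halts.

Let $p_k$ be the resulting probability of $A$. Let $R_k$ be that probability conditional on the first draw using $\mathcal G_0$. A first draw of the third kind is contradictory with probability $\Omega$, and otherwise is accepted and excludes $A$. Hence
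$$p_k=h+h\Omega p_k+2^{-k}R_k. \tag{6}$$

Let $R_{k,t}$ be the stage-$t$ version of $R_k$. It is computable uniformly in $k$ and $t$, and converges to $R_k$. Given $H_1$, the stages which accept it form an initial interval. On this interval, apply the variation bound of Theorem 1 to the later draws, with $\Theta_t\cup H_1^t$ in place of $\Theta_t$. On the remaining stages, apply it with $\Theta_t$. Since $g\ge1/4$, the variation of $R_{k,t}$ is at most $2(2e^3-1)+1$.

The sequence
$$\sum_kk^{-2}\sum_{u<t}|R_{k,u+1}-R_{k,u}|$$
is therefore computable, bounded and nondecreasing in $t$. The limit theorem gives $|\partial R_k|\le Ck^2$, with $C$ independent of $k$. Applying $\partial$ to (6), and using $p_k\ge h\ge1/4$, we get
$$(1-h\Omega)\,\partial p_k=hp_k+2^{-k}\partial R_k\ge\tfrac1{16}-Ck^22^{-k}.$$
This is positive for large $k$. The statements about randomness follow from the limit theorem. □

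## 4 Conclusion & Questions

A prior built from independent random hypotheses can be approximated with a finite, explicitly bounded amount of revision. For Demski's grammar, the Monte Carlo method already has the best possible exponent on the hardest sentences. That exponent is set by the difficulty of recognizing a contradiction in a single draw.

These results do not make the prior practical, since $\omega_t$ tends to zero more slowly than any computable decreasing sequence with limit zero. Nor do I claim that the estimates satisfy the logical induction criterion of [4].

Theorem 4 identifies the exponent as $1/D$ but gives no numerical value. Can $D$ be computed from the rule probabilities of a subcritical grammar? The lower bound also relies on finite models. I do not know whether it holds for every sentence which is neither provable nor refutable, or whether it has an analogue for a grammar over Peano arithmetic.
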